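\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\title{A Convergence Dichotomy for Transmission-Constrained Multiagent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which transmission constraints are safe on every network. Scalar agents average their neighbors' states after distortion by functions from a given family of continuous, piecewise $C^2$ functions. The strongly connected digraph and its positive weights are arbitrary. We associate with the family an interval, its core. We prove that no network has a nonconstant periodic solution if and only if the core is empty or carries a positive concave function $w$ with $|f'|\,w\le w\circ f$ for every $f$ in the family. If no function collapses the core to one of its endpoints, the same condition is necessary and sufficient for the convergence of all bounded solutions of all networks. If the condition fails, and the family is neither affine nor positively homogeneous about a common point, then every vector field on a cube of any dimension is realized, with arbitrarily small uniform error, on an invariant manifold of some network. The error is $C^1$-small if some function has nonzero curvature in the core, and the manifold attracts if some function decreases somewhere in the core. For instance, with the constraint $-k\sin x$ all solutions of all networks converge when $0<k\le1$, while every $k>1$ admits a network with a chaotic attractor.
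\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} coordination of multiagent systems (MASs) rests on averaging: each agent moves toward a weighted mean of what it receives. With exact transmission, this rule converges on every strongly connected digraph and for all positive weights. A designer can therefore use it without knowing the network.

Real links attenuate, saturate and otherwise deform what they carry. Fontan \emph{et al.} \cite{fontan} treated saturating links in their work on interval consensus. Wang and Su \cite{wangsu} introduced the general transmission-constrained model, with an individual function on each link, and asked which constraints make the MAS stable. They gave a sector condition for consensus and a slope condition for convergence to a unique equilibrium. Their necessity statement concerns the sector as a whole: a wider sector contains \emph{some} bad function. It does not decide whether a \emph{given} set of functions is safe.

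Later thresholds are sharp in the same sense. For a common nondecreasing signal on an undirected graph, Couthures \emph{et al.} \cite{cout1,cout2} relate consensus to the Lipschitz constant and the graph spectrum, and construct a bad signal beyond their threshold. For nondecreasing responses, Avram \cite{avram} constructs arbitrarily many stable equilibria beyond a slope threshold, with a response that depends on the number requested. General sufficient conditions for convergence come from nonexpansiveness in a norm \cite{ishikawa,jafarpour,deplano} or in the metrics of Thompson and Hilbert \cite{lemmens}.

In the opposite direction, arbitrary dynamics occur in competitive systems \cite{smale}, in parabolic equations \cite{polacik}, and in neural and gene networks \cite{vakulenko}. Those constructions choose the nonlinearity, or use thresholds and weights of either sign and any size. An agent that only averages has none of these resources.

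Here the constraint functions are fixed and the network varies. They are assumed continuous and piecewise $C^2$, with no monotonicity, sector or slope hypothesis. The contributions are as follows.
\begin{enumerate}
\item We give an exact one-dimensional criterion: the existence of a concave weight on the core of the family. It is equivalent to the absence of nonconstant periodic solutions on all networks. Under a nondegeneracy assumption, which cannot be dropped, it is equivalent to the convergence of all bounded solutions on all networks. Critical cases and continua of equilibria are included.
\item We show that when the criterion fails, networks built from the family approximate arbitrary finite-dimensional dynamics, unless the family is affine or positively homogeneous. Outside these two classes there is no intermediate behavior: constraints that allow one periodic orbit allow everything.
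\item For a single constraint function, the criterion reduces to an inequality between two points. For any nondegenerate family, uniqueness of equilibria on all networks implies convergence of all bounded solutions.
\end{enumerate}

Section II sets up the problem, and Section III states the results. Section IV computes exact thresholds in examples, and Section V concludes. The proofs are in the appendices.

\section{Preliminaries}

\subsection{Graph Theory}
The agents form the set $\mathbf N=\{1,\dots,n\}$ with $n\ge2$. A weight $a_{ij}\ge0$ is positive exactly when there is a link from $j$ to $i$. We write $\mathcal N_i=\{j:a_{ij}>0\}$ and $\alpha_i=\sum_ja_{ij}$. Self-loops are permitted; Remark \ref{re:loops} shows that forbidding them changes nothing.

\subsection{Problem Statement}
The model of \cite{wangsu} is
\begin{equation}\label{MAS}
\dot x_i=\sum_{j\in\mathcal N_i}a_{ij}\big[f_{ji}(x_j)-x_i\big],\qquad x_i\in\R,\ i\in\mathbf N .
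\end{equation}
Let $\F$ be a nonempty, possibly infinite, family of functions $\R\to\R$. An \emph{$\F$-network} is a system \eqref{MAS} on a strongly connected digraph with all $f_{ji}\in\F$.

\begin{assumption}\label{as:1}
Each $f\in\F$ is continuous, and every compact interval splits into finitely many closed intervals on which $f$ is $C^2$.
\end{assumption}

Solutions of \eqref{MAS} are then unique. A point is \emph{regular} for $f$ if $f$ is $C^2$ near it. The problem is to decide from $\F$ alone what the $\F$-networks can do.

\subsection{Applications and Motivating Examples}
One may regard $\F$ as a catalogue of sensors, amplifiers and channels whose interconnection is not known in advance. Two natural tests of such a catalogue give wrong answers.
\begin{itemize}
\item \emph{Large slopes can be harmless.} Saturating amplifiers of any gain can be safely combined with attenuators and weak inverters (Example \ref{ex:amp}).
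\item \emph{Testing chains of links is not enough.} Networks may have arbitrary dynamics even though every composition of two constraints is constant (Example \ref{ex:comp}).
\end{itemize}

\subsection{Notations and Some Definitions}
The vector of ones is $\mathbf 1$, and $\sat(x)=\min\{\max\{x,0\},1\}$. Closures and endpoints of intervals are taken in $\R$. A matrix is \emph{hyperbolic} if it has no eigenvalue on the imaginary axis.

\begin{definition}
A compact interval $K$, possibly a point, is \emph{overflowing} if there are $f,g\in\F$ and $u,v\in K$ with
\[
g(v)<\min K\le\max K<f(u).
\]
The \textbf{core} $I$ of $\F$ is the union of all overflowing intervals.
\end{definition}

By Lemma \ref{le:core}, $I$ is empty or an open interval, and every $f\in\F$ maps $\bar I$ into itself. In particular, $f(x)\in I$ if $x\in I$ is regular and $f'(x)\ne0$.

\begin{definition}
A \textbf{concave weight} is a concave function $w:I\to(0,\infty)$ such that
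\begin{equation}\label{eq:weight}
|f'(x)|\,w(x)\le w\big(f(x)\big)
\end{equation}
for all $f\in\F$ and all regular $x\in I$ with $f'(x)\neq0$. The family is \textbf{tame} if its core is empty or has a concave weight.
\end{definition}

\begin{definition}
The family is \emph{exceptional} if all its members are affine, or if there is $c\in\R$ such that $f(c+sx)-c=s\,[f(c+x)-c]$ for all $f\in\F$, $x\in\R$ and $s\ge0$.
\end{definition}

\begin{definition}
Let $\B=[-1,1]^m$. An $\F$-network \emph{realizes} a Lipschitz field $W:\B\to\R^m$ if there is a Lipschitz map
\[
\Psi:\B\to I^n,\qquad \Psi(q)=\big(p\mathbf 1+\varrho q,\ \psi(q)\big),
\]
with $p\in\R$ and $\varrho>0$, that takes solutions of $\dot q=W(q)$ in $\B$ to solutions of \eqref{MAS}. The realization is \emph{attracting} if there are $c,\mu>0$ such that every solution $(p\mathbf 1+\varrho q(t),z(t))$ starting close enough to $\Psi(\B)$ satisfies
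\[
|z(t)-\psi(q(t))|\le ce^{-\mu t}|z(0)-\psi(q(0))|
\]
for as long as $q$ remains in $\B$.
\end{definition}

The next assumption is used only where it is named. It is vacuous if $I=\emptyset$.

\begin{assumption}\label{as:2}
No $f\in\F$ maps the whole of $I$ to a single endpoint of $I$.
\end{assumption}

\section{Main Results}

\subsection{Convergence Analysis}
Every bounded motion that does not settle is drawn to the core.

\begin{Theorem}\label{th:core}
Suppose Assumption \ref{as:1} holds. A bounded solution of an $\F$-network either converges to an equilibrium or has all its limit points in $\bar I^n$. In particular, if $I=\emptyset$, all bounded solutions converge.
\end{Theorem}

\begin{remark}\label{re:bounded}
All solutions are bounded if each $f\in\F$ satisfies $|f(x)|\le\max\{|x|,M_f\}$ for some constant $M_f$, since large cubes centered at $0$ are then positively invariant.
\end{remark}

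\subsection{Tame Families: The Exact Criterion}

\begin{Theorem}\label{th:criterion}
Under Assumption \ref{as:1}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\F$ is tame;
\item[(b)] no $\F$-network has a nonconstant periodic solution;
\item[(c)] every equilibrium in $I^n$ of every $\F$-network is Lyapunov stable.
\end{enumerate}
If Assumption \ref{as:2} also holds, they are equivalent to
\begin{enumerate}
\item[(d)] every bounded solution of every $\F$-network converges to an equilibrium.
\end{enumerate}
\end{Theorem}

\begin{remark}
Inequality \eqref{eq:weight} says that the constraints do not expand the metric $|dx|/w(x)$. Concavity ensures that averaging does not expand it either. The weights $1$, $x$ and $x(1-x)$ give the Euclidean, Thompson and Hilbert metrics. Theorem \ref{th:criterion} shows that, on a nonempty core, a metric of this kind is the only possible reason for convergence on all networks.
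\end{remark}

\begin{remark}
The sector hypotheses of \cite[Thm.~2]{wangsu} force the core to be empty. The slope hypothesis of \cite[Thm.~5]{wangsu} falls under the case $w\equiv1$. The proof uses Assumption \ref{as:2} only for endpoints near which $1/w$ is not integrable, so that assumption is not needed when $w\equiv1$. In general it cannot be removed (Example \ref{ex:dead}).
\end{remark}

\begin{Corollary}\label{co:unique}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold, and no $\F$-network has more than one equilibrium. Then every bounded solution of every $\F$-network converges to the equilibrium of that network.
\end{Corollary}

\subsection{Families That Are Not Tame: Arbitrary Dynamics}

\begin{Theorem}\label{th:universal}
Suppose Assumption \ref{as:1} holds and $\F$ is neither tame nor exceptional. Let $m\ge1$, $V\in C^1(\R^m,\R^m)$ and $\eta>0$. Then some $\F$-network realizes a field $W$ with $\|W-V\|_{C^0(\B)}<\eta$. The network can be chosen so that both of the following hold as well:
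\begin{enumerate}
\item if $f''(y)\ne0$ for some $f\in\F$ and some regular $y\in I$, then $\Psi$ and $W$ are $C^1$, and $\|W-V\|_{C^1(\B)}<\eta$;
\item if some $f\in\F$ fails to be nondecreasing on $I$, then the realization is attracting.
\end{enumerate}
\end{Theorem}

\begin{remark}\label{re:chaos}
Compact hyperbolic sets and hyperbolic attractors persist, up to orbit equivalence, under $C^1$-small perturbations \cite{katok}. So under the hypothesis of item 1, every such set of a flow in $\R^m$ occurs in an $\F$-network. Under the hypothesis of item 2, attractors of $W$ in the interior of $\B$ become attractors of the network, because $\dot q=W(q)+O(|z-\psi(q)|)$. Under both, there are networks with chaotic attractors, such as the suspended solenoid.
\end{remark}

\begin{remark}
The hypothesis of item 2 is necessary for that item. Without it the flow is monotone on $I^n$ and has no attracting cycle there \cite{hirsch}. Affine families must be excluded from Theorem \ref{th:universal}, since their networks are affine systems. We make no universality claim for homogeneous families. Theorem \ref{th:criterion} covers both exceptional classes.
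\end{remark}

\begin{Corollary}\label{co:single}
Let $\F=\{f\}$ satisfy Assumption \ref{as:1}. All bounded solutions of all $\F$-networks converge \textbf{if and only if} there are no $u,v\in\R$ with
\begin{equation}\label{eq:pair}
f(v)<\min\{u,v\}\le\max\{u,v\}<f(u).
\end{equation}
If such $u,v$ exist and $\F$ is not exceptional, the conclusions of Theorem \ref{th:universal} hold.
\end{Corollary}

\begin{remark}\label{re:loops}
Self-loops can be removed from any network. Take $L\ge3$ copies of each agent. Let copy $k$ of agent $i$ receive $f_{ji}$ from every copy $l\ne k$ of agent $j$, with weight $a_{ij}/(L-1)$. This graph is strongly connected and has no self-loops. The subspace where copies agree is invariant and carries the original dynamics. The differences $\Delta_i=x_{ik}-x_{il}$ satisfy
\[
\dot\Delta_i=-\alpha_i\Delta_i-\frac1{L-1}\sum_ja_{ij}\big[f_{ji}(x_{jk})-f_{ji}(x_{jl})\big].
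\]
Hence, in a given bounded region, this subspace attracts exponentially when $L$ is large.
\end{remark}

\section{Examples}
In the first three examples all solutions are bounded, by Remark \ref{re:bounded}.

\begin{example}
Let $\F=\{-k\sin x\}$ with $k>0$; the case $k=1$ appears in \cite{wangsu}. For $k\le1$ the function is $1$-Lipschitz, so \eqref{eq:pair} is impossible and all solutions converge. For $k>1$, \eqref{eq:pair} holds with $v=-u>0$ small, and $0\in I$. Both items of Theorem \ref{th:universal} apply. So for every $k>1$ some network has a chaotic attractor.
\end{example}

\begin{example}\label{ex:amp}
For $k>1$ and $0<\ell\le1$, take
\[
f_1=\sat(kx),\quad f_2=\tfrac12\sat(x),\quad f_3=1-\ell\sat(x).
\]
All values lie in $[0,1]$, and $[\delta,1-\delta]$ is overflowing for small $\delta>0$. Hence $I=(0,1)$.

For a positive concave $w$, the ratio $w(x)/x$ is nonincreasing. The condition $kw(x)\le w(kx)$ for $x<1/k$, imposed by $f_1$, therefore forces $w(x)=x$ up to a factor. This weight suits $f_2$. It suits $f_3$ exactly when $\ell x\le1-\ell x$ on $(0,1)$. Thus, whatever $k$ is, all solutions converge if $\ell\le1/2$, and Theorem \ref{th:universal} gives attracting realizations if $\ell>1/2$.
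\end{example}

\begin{example}\label{ex:comp}
For $k\ge1/2$, take $f(x)=\frac14\sat\big(\frac12-4k(x-\frac12)\big)$ and $g=1-f$. Their ranges are $[0,\frac14]$ and $[\frac34,1]$, and both functions are constant on each range. So every composition of two of them is constant.

Since $f(\frac34)=0$ and $g(\frac34)=1$, the core is $(0,1)$. For $k\le1$, $w\equiv1$ is a concave weight. For $k>1$ there is none, since it would satisfy
\[
k\,w(\tfrac12)\le\min\{w(\tfrac18),w(\tfrac78)\}\le w(\tfrac12).
\]
The transition from convergence to arbitrary dynamics is at $k=1$.
\end{example}

\begin{example}\label{ex:dead}
We show that (a) does not imply (d) without Assumption \ref{as:2}. Let $\gamma=1/10$ and let $t_0$ be large. For $t\ge t_0$ put
\[
b_1(t)=t^{-1/2},\qquad b_2(t)=t^{-1/2}e^{\gamma\sin\log t}.
\]
The rates $-\dot b_k/b_k$ are positive and decreasing. Define $h_k$ by $h_k(b_k(t))=2b_k(t)+\dot b_k(t)$, and extend it continuously by constants. Near $0^+$ we have $h_k(x)=2x-x^3\pi_k(\log x)$ with $\pi_k$ smooth and periodic. So Assumption \ref{as:1} holds, and $0\le xh_k'\le h_k$.

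Let $\phi(x)=2/\max\{x,\frac12\}$ and $\F=\{0,x^+,\phi,h_1,h_2\}$, where $x^+=\max\{x,0\}$. Then $I\subseteq(0,\infty)$, and $w(x)=x$ is a concave weight. With zero links from $y_k$ to $x_k$, the system
\[
\dot x_k=h_k(x_k)-2x_k,\qquad \dot y_k=\phi(y_{3-k})+x_k^+-2y_k,
\]
$k=1,2$, is an $\F$-network. The solution with $x_k=b_k$ and $y_k(t_0)=1$ is bounded. While $y_1,y_2>\frac12$, we have $\frac d{dt}(y_1y_2)\ge4-4y_1y_2$, and $u=\log(y_1/y_2)$ obeys
\[
\dot u=t^{-1/2}y_1^{-1}\big(1-e^{u+\gamma\sin\log t}\big).
\]
Hence $y_1y_2\ge1$ and $|u|\le\gamma$, so $y_1,y_2>\frac12$ forever. If $u$ converged, the exponent would be bounded away from $0$ on intervals $[T,2T]$ with $T$ arbitrarily large. On them $u$ would change by at least a constant times $\sqrt T$, which is absurd.
\end{example}

\section{Conclusion}
For continuous, piecewise $C^2$ constraints, a concave weight on the core decides the behavior of transmission-constrained networks. Tame families admit no periodic oscillation, and under Assumption \ref{as:2} all their bounded solutions converge. All other families oscillate on some network, and the nonexceptional ones approximate arbitrary dynamics. The results concern all strongly connected digraphs at once, and give no bound on the size of the networks constructed. Discontinuous constraints, which \cite{wangsu} allows, are not covered.

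\appendices

\section{Proof of Theorem \ref{th:core}}
\subsection{Technical lemma}
Variation of constants gives, for $t\ge t_0$,
\begin{multline}\label{eq:voc}
x_i(t)=e^{-\alpha_i(t-t_0)}x_i(t_0)\\+\sum_j\int_{t_0}^ta_{ij}e^{-\alpha_i(t-s)}f_{ji}\big(x_j(s)\big)\,ds .
\end{multline}
Thus $x_i(t)$ is a weighted mean of $x_i(t_0)$ and of the \emph{signals} $f_{ji}(x_j(s))$, with positive weight on $x_i(t_0)$.

\begin{Lemma}\label{le:core}
The core is empty or an open interval, and $f(\bar I)\subseteq\bar I$ for all $f\in\F$. For every nonempty compact $K\subset I$ there are $f,g\in\F$ and points $u,v$, regular for $f$ and $g$ respectively, such that
\[
K\cup\{u,v\}\subset\big(g(v),f(u)\big)\subseteq I .
\]
\end{Lemma}

\begin{proof}
If $K$ is overflowing with witnesses $f,g,u,v$, then so is every compact interval between $K$ and $(g(v),f(u))$. This open interval therefore lies in $I$. The convex hull of two overflowing intervals is overflowing: take $f,u$ from the one reaching higher and $g,v$ from the one reaching lower. So $I$ is an open interval, and each of its compact subsets lies in an overflowing interval. The inequalities are strict, so $u$ and $v$ may be moved to regular points.

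Let $x$ lie in an overflowing $K$. If $f(x)>\max K$, then $f,x$ can serve as the upper witness, and so $f(x)\in\bar I$. The case $f(x)<\min K$ is symmetric. Continuity gives $f(\bar I)\subseteq\bar I$.
\end{proof}

\subsection{Proof of Theorem \ref{th:core}}
\begin{proof}
Let $x$ be bounded and not convergent. Its limit set $\Omega$ is compact, connected, invariant, and not a point. Let $x_-<x_+$ be the least and greatest coordinates of points of $\Omega$. It suffices to show $(x_-,x_+)\subseteq I$.

\emph{Case 1: $x(t_0)\in(x_-,x_+)^n$ for some $t_0$.} Let $K_t$ be the convex hull of all $x_i(s)$ with $i\in\mathbf N$ and $t_0\le s\le t$. For large $t$, $K_t$ extends strictly beyond $K_{t_0}$ on both sides. Apply \eqref{eq:voc} to an agent and a time that attain $\max K_t$. Since $x_i(t_0)<\max K_t$, some signal sent from a state in $K_t$ exceeds $\max K_t$. The same argument applies to $\min K_t$, so $K_t$ is overflowing. These intervals cover $(x_-,x_+)$.

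\emph{Case 2: otherwise.} Every point of $\Omega$ then has a coordinate in $\{x_-,x_+\}$. By invariance of $\Omega$, such a coordinate has zero velocity.

Since $\Omega$ is infinite, some $z\in\Omega$ also has a coordinate in $(x_-,x_+)$. Strong connectivity gives a link from $j$ to $i$ with $z_j\in(x_-,x_+)$ and $z_i\in\{x_-,x_+\}$. By symmetry let $z_i=x_+$. The signals received by $i$ have mean $x_+$. So either $f_{ji}(z_j)\ge x_+$, or another signal exceeds $x_+$. In both cases, by continuity, there are $f\in\F$ and $u\in(x_-,x_+)$ with $f(u)\ge x_+$.

We claim that $g(v)\le x_-$ for some $g\in\F$ and $v\in(x_-,x_+]$. Suppose not. At a point of $\Omega$, an agent in state $x_-$ then has all its neighbors in state $x_-$, so that point is $x_-\mathbf 1$. Hence $\Omega$ is covered by the disjoint closed sets $\{x_-\mathbf 1\}$ and $\{z:\max_iz_i=x_+\}$, and meets both. This contradicts connectedness.

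Let $0<\delta<\min\{u,v\}-x_-$. If $v<x_+$, put $v'=v$. Otherwise choose $v'\in(u,x_+)$ with $g(v')<x_-+\delta$. Then $[x_-+\delta,s]$ is overflowing whenever $\max\{u,v'\}\le s<x_+$. These intervals cover $(x_-,x_+)$.
\end{proof}

\section{Proof of Theorem \ref{th:criterion}}
\subsection{Technical lemmas}
In Lemmas \ref{le:convex} and \ref{le:flow}, $w$ is a concave weight, extended continuously to $\bar I$. Define
\[
d(x,y)=\Big|\int_x^y\frac{ds}{w(s)}\Big|\in[0,\infty],\qquad x,y\in\bar I .
\]
Call an endpoint \emph{remote} if it is at infinite distance from the points of $I$. Let $X$ be $\bar I$ without its remote endpoints. On $X$ we have $d(x,y)=|\varphi(x)-\varphi(y)|$, where $\varphi$ is a continuous primitive of $1/w$. For vectors put $\mathbf d(x,y)=\max_id(x_i,y_i)$. For $D>0$ put
\begin{align*}
Z_D&=\{(x,y)\in\bar I^2:d(x,y)\le D\},\\
Z_D^-&=\{(x,y)\in X^2:d(x,y)<D\}.
\end{align*}

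\begin{Lemma}\label{le:convex}
\begin{enumerate}
\item Each $f\in\F$ is nonexpansive for $d$. Either $f(X)\subseteq X$, and we call $f$ \emph{live}, or $f$ maps $\bar I$ to one remote endpoint.
\item $Z_D$ is closed and convex.
\item $(1-\lambda)Z_D+\lambda Z_D^-\subseteq Z_D^-$ for $0<\lambda\le1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $x<y$, a change of variables and \eqref{eq:weight} give
\[
d(f(x),f(y))\le\int_{[x,y]\cap\{f'\ne0\}}\frac{|f'(s)|}{w(f(s))}\,ds\le d(x,y).
\]
Points of $X$ are at finite distance from each other, while a remote endpoint is at infinite distance from all other points. This proves item 1.

By Fatou's lemma $d$ is lower semicontinuous, so $Z_D$ is closed. Take two pairs in $Z_D$, with distances $d_0,d_1$. Join the two entries of pair $k$ by a path $\gamma_k:[0,1]\to\bar I$ with $|\gamma_k'|=d_kw(\gamma_k)$ on $(0,1)$. Each path is constant or maps $(0,1)$ into $I$. Let $\gamma=(1-\lambda)\gamma_0+\lambda\gamma_1$ with $0<\lambda<1$. If both paths are constant, the combined pair has distance $0$. Otherwise $\gamma$ maps $(0,1)$ into $I$, and
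\begin{align*}
|\gamma'|&\le(1-\lambda)d_0w(\gamma_0)+\lambda d_1w(\gamma_1)\\
&\le D\big[(1-\lambda)w(\gamma_0)+\lambda w(\gamma_1)\big]\le Dw(\gamma).
\end{align*}
Integrating $|\gamma'|/w(\gamma)$ proves item 2.

Now let pair $1$ lie in $Z_D^-$. The combined pair then lies in $X^2$. The second inequality above is strict unless $\gamma_1$ is constant at an endpoint $b\in X$ with $w(b)=0$. In that case the third inequality is strict. Indeed, equality would make $w$ affine between $b$ and a point of $I$, and $b$ would be remote. This proves item 3.
\end{proof}

\begin{Lemma}\label{le:flow}
Consider \eqref{MAS} on any digraph with $n\ge1$, with constraints in $\F$. Allow additional links that carry constant signals in $\bar I$. Then $X^n$ is positively invariant, and $\mathbf d$ is nonincreasing along pairs of solutions in $X^n$. If the live links form a strongly connected graph on all the agents, or if $n=1$, then:
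\begin{enumerate}
\item a bounded solution in $X^n$ with a limit point in $X^n$ converges;
\item a compact invariant subset of $X^n$ consists of equilibria;
\item distinct equilibria in $X^n$ differ in every coordinate.
\end{enumerate}
\end{Lemma}

\begin{proof}
Precompose every constraint with the nearest-point projection onto $\bar I$. By \eqref{eq:voc}, solutions of the modified system that start in $\bar I^n$ stay there, so they solve the original system. Thus $\bar I^n$ is positively invariant. By \eqref{eq:voc} again, so is $X^n$. The same argument applies to the pairs $(x_i,y_i)$ formed from two solutions, with the closed convex set $Z_D$ in place of $\bar I$. Hence $\mathbf d$ is nonincreasing.

Under the connectivity hypothesis we claim:

$(*)$ \emph{If two solutions in $X^n$ have $\mathbf d(x(t),y(t))=D>0$ for all $t\ge0$, then $d(x_i(t),y_i(t))=D$ for all $i$ and $t\ge0$.}

Suppose the pair of some agent lies in $Z_D^-$ at time $t_0$. By \eqref{eq:voc} and Lemma \ref{le:convex}, it stays there. If the pair of agent $j$ lies in $Z_D^-$ for all $t>t_0$, then so do the pairs of signals on its live links. So do their time averages over compact subintervals, because $Z_D^-$ is convex. By \eqref{eq:voc} and Lemma \ref{le:convex}, the pair of each recipient lies in $Z_D^-$ for all $t>t_0$. This spreads to all agents and gives $\mathbf d<D$, which proves $(*)$.

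Item 3 is immediate from $(*)$.

For item 1, let $x(t_k)\to z\in X^n$ with $t_k\to\infty$, and let $z(t)$ be the solution from $z$. Fix $s>0$. The quantity $\mathbf d(x(t),x(t+s))$ decreases to a limit $D$, so $\mathbf d(z(t),z(t+s))=D$ for all $t\ge0$. Suppose $D>0$. By $(*)$ and continuity, $\varphi(z_1(t+s))-\varphi(z_1(t))$ is identically $D$ or identically $-D$. Hence $|\varphi(z_1(t))|\to\infty$. But
\[
|\varphi(z_1(t_k))-\varphi(x_1(t_k))|\le\mathbf d(z,x(0)),
\]
and $\varphi(x_1(t_k))$ is bounded. So $D=0$ for every $s$, and $z$ is an equilibrium. Then $\mathbf d(x(t),z)$ decreases to $0$.

For item 2, take a complete solution $z(t)$ in the set, and $t_k\to\infty$ with $z(-t_k)\to y$. By item 1, the solution $y(t)$ from $y$ converges to an equilibrium. Since $\mathbf d(z(0),y(t_k))\le\mathbf d(z(-t_k),y)\to0$, that equilibrium is $z(0)$.
\end{proof}

\begin{Lemma}\label{le:exceptional}
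Suppose $\F$ is not tame. Then $\F$ is exceptional if and only if one of the following holds, and in that case $I=\R$:
\begin{enumerate}
\item every $f\in\F$ is affine on $I$;
\item some nonzero affine function $\tau$ satisfies $f'(y)\tau(y)=\tau(f(y))$ for all $f\in\F$ and all regular $y\in I$.
\end{enumerate}
\end{Lemma}

\begin{proof}
An exceptional family satisfies item 1, or item 2 with $\tau(y)=y-c$.

Assume item 1, and recall that $f(\bar I)\subseteq\bar I$. If $I$ were bounded, $w\equiv1$ would be a concave weight. If $I$ were a half-line with endpoint $b$, then $|x-b|$ would be one. So $I=\R$ and $\F$ is affine.

Assume item 2. If $\tau$ had no zero in $I$, then $|\tau|$ would be a concave weight. After a translation we may thus take $\tau(y)=y$ with $0\in I$. Then $f(y)/y$ is constant on each side of $0$ in $I$. Take an overflowing $K$ with $0$ in its interior and witnesses $f,g,u,v$. Choose $s>1$ with $sK\subset(g(v),f(u))$. If $s^jK\subset I$, homogeneity shows that $s^jK$ is overflowing and $s^{j+1}K\subset I$. By induction $I=\R$, and $\F$ is exceptional.
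\end{proof}

\subsection{Proof of Theorem \ref{th:criterion}}
\subsubsection{Necessity}
Suppose $\F$ is not tame. We construct networks with a nonconstant periodic solution, with an unstable equilibrium in $I^n$, and with two equilibria. This refutes (b), (c) and (d).

If $\F$ is not exceptional, we use Theorem \ref{th:universal}, whose proof does not depend on the present theorem. First take $V(q)=q^2-\frac14$ with $m=1$. Any close $W$ is positive at $\pm1$ and negative at $0$. It has at least two zeros, and the largest is unstable. Next take $V(q)=(\frac14-|q|^2)q+(-q_2,q_1)$ with $m=2$. For any close $W$, the annulus $\frac14\le|q|\le\frac34$ is positively invariant and free of zeros. By the Poincar\'e--Bendixson theorem it contains a periodic orbit.

If $\F$ is exceptional, then $I=\R$ by Lemma \ref{le:exceptional}, and each constraint is affine near its regular points. Since $w\equiv1$ is not a concave weight, there are $f_3\in\F$, a regular point $e_3$ and $\theta\in(0,1)$ with $\theta|f_3'(e_3)|>1$. Define $c$ by $e_3=\theta f_3(e_3)+(1-\theta)c$. By Lemma \ref{le:core}, choose $f_1,f_2\in\F$ and regular $e_1,e_2$ with
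\[
e_1,e_2,c\in\big(f_2(e_2),f_1(e_1)\big).
\]
For small $\kappa\ge0$ there is a unique row-stochastic $3\times3$ matrix $\Pi$ with last column $(\kappa,\kappa,\theta)^T$ and $e_i=\sum_j\Pi_{ij}f_j(e_j)$. It is continuous in $\kappa$ and positive for $\kappa>0$. At $\kappa=0$, the matrix $M=\Pi\operatorname{diag}(f_j'(e_j))$ has the eigenvalue $\theta f_3'(e_3)$. Fix $\kappa>0$ so small that $M$ has an eigenvalue $\omega$ with $|\omega|>1$.

Every complex $\lambda$ with $|\lambda|<1$ is a positive convex combination of all $k$th roots of unity, for large $k$. So it is an eigenvalue of a positive stochastic circulant matrix $\Sigma$. Consider the network with weights $\Sigma\otimes\Pi$, in which each copy of agent $j$ transmits through $f_j$. Near the equilibrium $\mathbf 1\otimes e$ it is an affine system with matrix $\Sigma\otimes M-\Id$. This matrix has the eigenvalue $\lambda\omega-1$, which can be any complex number near $0$. A nonzero imaginary value, a positive value and the value $0$ give the three required networks.

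\subsubsection{Sufficiency}
If $I=\emptyset$, Theorem \ref{th:core} gives (b) and (d), and (c) is vacuous. Let $w$ be a concave weight on $I\neq\emptyset$. Statement (c) holds because $\mathbf d$ is nonincreasing.

For (b), suppose there is a nonconstant periodic solution. By Theorem \ref{th:core} it lies in $\bar I^n$. By \eqref{eq:voc}, a coordinate that touches an endpoint was there at all earlier times, and so is constant. The nonconstant coordinates therefore stay in $I$. In the graph of live links between nonconstant agents, take a strongly connected component with no incoming link. All other signals that reach it are constants in $\bar I$. Lemma \ref{le:flow}, item 1, shows that its coordinates converge, a contradiction.

For (d), Assumption \ref{as:2} makes every link live. Suppose a bounded solution does not converge. Its limit set $\Omega$ is connected and infinite, and $\Omega\subseteq\bar I^n$ by Theorem \ref{th:core}. Moreover $\Omega\cap I^n=\emptyset$. Otherwise the solution would enter $I^n$ and converge by Lemma \ref{le:flow}, item 1.

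Suppose a coordinate of $z\in\Omega$ is a remote endpoint. Its velocity is zero and all signals lie in $\bar I$, so all signals it receives equal that endpoint. As the links are live, its neighbors are at remote endpoints too. By strong connectivity, all coordinates of $z$ are remote. There are finitely many such points. Hence the other points of $\Omega$ near $z$, which exist by connectedness, have no remote coordinate. They then lie in $I^n$, which was excluded.

Thus $\Omega\subseteq X^n\setminus I^n$. By Lemma \ref{le:flow}, item 2, $\Omega$ consists of equilibria, each with a coordinate at an endpoint. By item 3 there are at most $2n$ of these. This contradiction completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:universal}}
Throughout, $\F$ is neither tame nor exceptional. We build amplifiers, constant sources and inverters out of averaging agents, and combine them to compute $V$.

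Since $w\equiv1$ is not a concave weight, there are $f_0\in\F$ and a regular $p\in I$ with $f_0'(p)\ne0$. We choose $f_0'(p)<0$ if possible, and call this the \emph{inverting case}. It is the case of item 2 of the theorem. Put $r=1$ under the hypothesis of item 1, and $r=0$ otherwise.

\subsection{Technical lemmas}
A \emph{circuit} is a finite expression formed from variables and from constants in $I$, by taking convex combinations and by applying members of $\F$. Each such application is a \emph{gate}. A circuit is \emph{admissible} at a point if the argument of every gate lies in $I$. It is \emph{regular} there if, in addition, each argument is a regular point of its gate.

\begin{Lemma}\label{le:gain}
For all $x,y\in I$ and $G\ge0$, some one-variable circuit $C$ is regular at $x$ and has $C(x)=y$ and $C'(x)=G$. In the inverting case this holds for all $G\in\R$.
\end{Lemma}

\begin{proof}
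Let $T_x(y)$ be the set of attainable values of $C'(x)$. Then $0\in T_x(y)$ and $1\in T_x(x)$. Convex combination and composition give
\begin{gather*}
(1-\lambda)T_x(y_0)+\lambda T_x(y_1)\subseteq T_x\big((1-\lambda)y_0+\lambda y_1\big),\\
T_x(y)\,T_y(y')\subseteq T_x(y').
\end{gather*}
So $T_x(y)$ is an interval, and it contains a positive number. Its length $w(y)\in(0,\infty]$ is concave in $y$, and hence is finite everywhere or nowhere on $I$. For regular $y$ with $f'(y)\neq0$ we have $f'(y)T_x(y)\subseteq T_x(f(y))$. A finite $w$ would thus be a concave weight. Therefore every $T_x(y)$ is unbounded.

As $T_x(x)$ is closed under products, it contains $[0,\infty)$. Hence so does $T_x(y)$. In the inverting case, the inclusion $T_x(p)f_0'(p)T_{f_0(p)}(y)\subseteq T_x(y)$ supplies the negative numbers.
\end{proof}

The weight in this proof is built in the manner of the extremal norms of Rota and Strang \cite{rota}. Using Lemma \ref{le:gain}, fix an \emph{amplifier} $A=C\circ f_0$, regular at $p$, with
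\[
A(p)=p,\qquad A'(p)=4 .
\]

\emph{Wiring.} In what follows each agent $j$ sends a single signal $f_j(x_j)$ on all its links. Every circuit is a convex combination of variables, constants and outputs of gates. Suppose the variables and constants are supplied as convex combinations of signals. To \emph{wire} the circuit, give each gate $f$ an agent with state $z$, signal $f(z)$ and equation
\[
\mu\dot z=(\text{argument of the gate})-z ,
\]
where outputs of gates are replaced by the signals of their agents. These equations have the form \eqref{MAS}. They are triangular, and at their unique equilibrium they evaluate the circuit.

Suppose now that $\dot\zeta=H(\zeta)-\zeta$, where the components of $H$ are circuits fed by the signals of the agents $\zeta$, all regular at an equilibrium. Wire these circuits. As $\mu\to0$, the eigenvalues of the full Jacobian either tend to those of $DH-\Id$ or equal $(-1+o(1))/\mu$ \cite[Ch.~2]{kokotovic}. So if $DH-\Id$ is hyperbolic, or Hurwitz, the full Jacobian has the same property for small $\mu$. We fix such a $\mu$ and call the resulting system a \emph{module}.

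\begin{Lemma}\label{le:reference}
For every compact $K\subset I$ there is a module that uses no external signals or constants and has a hyperbolic equilibrium with the following properties. All its states are regular points in $I$. Two of its signals $c_-,c_+$ satisfy $K\subset(c_-,c_+)$. In the inverting case its Jacobian is Hurwitz.
\end{Lemma}

\begin{proof}
Let $\mathcal T$ be the plane of affine functions on $\R$. Let $C$ be a regular circuit without variables, with value $y$. For $\tau\in\mathcal T$, replace each constant $c$ in $C$ by $c+t\tau(c)$, and call the new value $y_t$. Define $\sigma_C\in\mathcal T^*$ by
\[
\sigma_C(\tau)=\frac{dy_t}{dt}\Big|_{t=0}-\tau(y).
\]
The map $C\mapsto\sigma_C$ vanishes on constants and respects convex combinations. For $C=f(c)$ it gives $\sigma_C(\tau)=f'(c)\tau(c)-\tau(f(c))$. By Lemma \ref{le:exceptional}, two of these functionals are linearly independent. Mixing the two circuits with constants, we obtain two circuits with value $p$ and independent functionals.

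In the inverting case, also fix a circuit $D$, regular at $p$, with $D(p)=p$ and $D'(p)=-2$. Let $K'$ be the finite set consisting of $p$ and of the constants in the circuits just chosen. Let $S$ be the set of all $\sigma_C$, where $C$ is regular, has value $p$, and has constants in $K'$. Then $S$ is convex and has nonempty interior.

In the inverting case $\sigma_{D\circ C}=-2\sigma_C+\sigma_{D(p)}$. So $S$ is mapped into itself by a homothety of ratio $-2$. Put the origin at its center. If $S$ contains a ball $O$, it contains $\frac23O+\frac13(-2O)$, which is a ball about the origin. Iterating the homothety gives $S=\mathcal T^*$.

By Lemma \ref{le:core}, choose $f,g$ and regular $u,v$ with $K\cup K'\cup\{u,v\}\subset U=(g(v),f(u))$. Mix the circuits above with constants near $u$ and $v$. For some $\lambda>0$ this yields regular circuits $C_1,C_2$ with values $u,v$ and constants in $U$, for which $(\sigma_{C_1},\sigma_{C_2})$ is any desired point of $\lambda S\times\lambda S$.

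Take two agents $\zeta_1,\zeta_2$ with signals $f(\zeta_1),g(\zeta_2)$. In $C_1$ and $C_2$, replace each constant $\theta f(u)+(1-\theta)g(v)$ by $\theta f(\zeta_1)+(1-\theta)g(\zeta_2)$. This defines a map $H(\zeta)$ with fixed point $(u,v)$. To first order, a displacement of $\zeta$ moves each constant $c$ by an affine function of $c$. Hence $DH=\Lambda M$. Here $M:\R^2\to\mathcal T$ is a fixed linear map, and
\[
\Lambda\tau=\big(\sigma_{C_1}(\tau)+\tau(u),\ \sigma_{C_2}(\tau)+\tau(v)\big).
\]
The attainable maps $\Lambda$ contain an open set. Multiplying an interior one by a suitable factor near $1$, we ensure that no eigenvalue of $\Lambda M$ has real part $1$. In the inverting case we take $\Lambda=0$. Wiring $\dot\zeta=H(\zeta)-\zeta$ gives the module.
\end{proof}

The next lemma is a version of the Lyapunov--Perron construction; compare \cite{vander}. For each hyperbolic matrix $B$, let $G_B$ be the Green's function for bounded solutions of $z'=Bz+R(t)$ on $\R$. Fix an inner-product norm and a number $\Gamma_B\ge\int_\R\|G_B\|$. If $B$ is Hurwitz, choose them so that $\|e^{Bt}\|\le e^{-t/\Gamma_B}$ for $t\geq0$. Taking the Fourier transform of $G_B$ gives
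\begin{equation}\label{eq:resolvent}
\|(\mathrm i\omega-B)^{-1}\|\le\Gamma_B,\qquad\omega\in\R .
\end{equation}

\begin{Lemma}\label{le:cascade}
Consider the system
\begin{equation}\label{eq:cascade}
\begin{aligned}
q'&=\epsilon F(q,z),\\
z_l'&=B_lz_l+R_l(q,z_1,\dots,z_l)+\epsilon E_l(q,z),
\end{aligned}
\end{equation}
with finitely many blocks $z_1,z_2,\dots$. Let $F,R_l,E_l$ be bounded and Lipschitz, and let $B_l$ be hyperbolic. Put $\Gamma_l=\Gamma_{B_l}$, and suppose $R_l$ is $(8\Gamma_l)^{-1}$-Lipschitz in $z_l$. For $\epsilon=0$ there is a unique equilibrium $z=h(q)$ for each $q$. For small $\epsilon>0$ there is an invariant Lipschitz graph $z=\psi_\epsilon(q)$, and $\psi_\epsilon\to h$ uniformly. If all $B_l$ are Hurwitz, the graph attracts exponentially.
\end{Lemma}

\begin{proof}
Use the norm $\|(q,z)\|=\max\{|q|,\max_l\vartheta^l|z_l|\}$. For small $\vartheta>0$, and then for small $\epsilon$, the map $\vartheta^l(R_l+\epsilon E_l)$ is $(4\Gamma_l)^{-1}$-Lipschitz in this norm. By \eqref{eq:resolvent}, $z\mapsto(-B_l^{-1}R_l)_l$ is a $\frac14$-contraction. Its fixed point is $h(q)$.

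Choose $\beta>0$ with $\int e^{\beta|t|}\|G_{B_l}(t)\|dt\le2\Gamma_l$ for all $l$. Consider the equations
\[
q(t)=q_0+\epsilon\int_0^tF\,ds,\qquad z_l=G_{B_l}*(R_l+\epsilon E_l).
\]
For small $\epsilon$, their right-hand sides define a $\frac12$-contraction on continuous paths with the norm $\sup_te^{-\beta|t|}\|(q(t),z(t))\|$. Its fixed point is the unique solution on $\R$ with $q(0)=q_0$ and $z$ bounded, and is $2$-Lipschitz in $q_0$. Put $\psi_\epsilon(q_0)=z(0)$. Uniqueness makes the graph invariant. On the graph $z'=O(\epsilon)$, since $q'=O(\epsilon)$. Therefore $z_l=-B_l^{-1}R_l+O(\epsilon)$, and so $\psi_\epsilon=h+O(\epsilon)$.

Let all $B_l$ be Hurwitz, and put $\Delta=z-\psi_\epsilon(q)$ along a solution. At each time, compare this solution with the solution on the graph that has the same $q$. The upper right Dini derivative satisfies
\[
d^+\|\Delta\|\le\Big(-\min_l\frac3{4\Gamma_l}+\epsilon\operatorname{Lip}(\psi_\epsilon)\operatorname{Lip}(F)\Big)\|\Delta\|.
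\]
The coefficient is negative for small $\epsilon$.
\end{proof}

For a module with Jacobian $B$ at its equilibrium, fix a closed \emph{working ball} about that equilibrium. Take it so small that all its states are regular points in $I$, and that the vector field minus $Bz$ is $(8\Gamma_B)^{-1}$-Lipschitz on it. External signals and constants enter a module additively, so they affect neither $B$ nor this bound.

\emph{The inverter.} We need a $C^2$ function $\nu$ near $p$ with $\nu'(p)<0$. In the inverting case, let $\nu$ be $f_0$ restricted to a small neighborhood of $p$. Otherwise $f_0'(p)>0$, and we use
\[
\dot\zeta=\tfrac12\iota+\tfrac12A(\zeta)-\zeta
\]
with input $\iota$. Here $A(\zeta)$ is a circuit in the signal $f_0(\zeta)$. For $\iota=p$, the equilibrium $\zeta=p$ has eigenvalue $1$, so wiring gives a module. For $\iota$ near $p$ the equilibrium continues as a $C^2$ function $\zeta(\iota)$ with $\zeta'(p)=-\frac12$. Put $\nu(\iota)=f_0(\zeta(\iota))$. Restrict $\nu$ to a neighborhood of $p$ on which the equilibrium of the module stays in the interior of its working ball.

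From now on circuits may also contain gates $\nu$, with arguments in the domain of $\nu$.

\begin{Lemma}\label{le:approx}
There is an open interval $J\ni p$ with the following property. For every compact cube $Q\subset I^m$, each $C^r$ function $Q\to J$ is a $C^r(Q)$-limit of circuits that are admissible on $Q$, and regular on $Q$ if $r=1$.
\end{Lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of functions given by such circuits. Let
\[
\mathcal K=\{tC+b:\ C\in\mathcal C,\ t\ge0,\ b\in\R\},
\]
and let $\mathcal H$ be the closure of this convex cone in $C^r(Q)$.

\emph{Step 1: $\mathcal H$ is a linear space.} Let $h\in\mathcal K$. For small $\epsilon>0$, the function $p+\epsilon h$ is a convex combination of a circuit and a constant near $p$, so it lies in $\mathcal C$. The functions $[\nu(p+\epsilon h)-\nu(p)]/(\epsilon|\nu'(p)|)$ lie in $\mathcal K$ and tend to $-h$ in $C^r(Q)$.

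\emph{Step 2: amplification.} We use the Koenigs linearization of $A$; see \cite{sternberg}. Work in a small interval about $p$ where $A$ is regular and $A'>2$. There the functions $4^k(A^{-k}(x)-p)$ converge in $C^1$, because their derivatives are products of the factors $4/A'(A^{-j}(x))=1+O(2^{-j})$. The limit $L$ satisfies $L(p)=0$, $L'(p)=1$, $L'>0$ and $L\circ A^{-1}=L/4$. Let $P=L^{-1}$ on a small interval $(-s_0,s_0)$, and let $J$ be its image. Then $A(P(s/4))=P(s)$ for $|s|<s_0$.

Let $h\in\mathcal K$ with $\|h\|_\infty<s_0$. The functions $h_k=4^kL(p+4^{-k}h)$ tend to $h$ in $C^r(Q)$. For large $k$,
\[
A^k(p+4^{-k}h)=P(h_k),
\]
and all intermediate iterates lie in $J$. So $P(h_k)\in\mathcal C$. Passing to limits, we get
\begin{equation}\label{eq:P}
P(h)\in\overline{\mathcal C}\quad\text{for all }h\in\mathcal H\text{ with }\|h\|_\infty<s_0 .
\end{equation}

\emph{Step 3: $\mathcal H=C^r(Q)$.} By Lemma \ref{le:exceptional}, there are $f\in\F$ and $y\in I$ such that $f$ is affine on no neighborhood of $y$. If $r=1$, we take $y$ regular. For small $\lambda>0$, at least one of the functions
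\[
s\mapsto P(s),\qquad s\mapsto f\big(y+\lambda(P(s)-p)\big)
\]
is not affine on $(-s_0,s_0)$. Call it $\theta$; it is of class $C^r$. The argument of $f$ here is a convex combination of $P(s)$ and a constant in $I$. So \eqref{eq:P} gives $\theta(h)\in\mathcal H$ whenever $h\in\mathcal H$ and $\|h\|_\infty<s_0$.

We now use a classical argument \cite{deleeuw,leshno}. Some mollification $\tilde\theta$ of $\theta$ has $\tilde\theta''(b)\ne0$ at an interior point $b$ of its domain. Let $h\in\mathcal H$. For small $t$, the functions $\tilde\theta(b\pm th)$ are integrals of continuous $\mathcal H$-valued maps, so they lie in $\mathcal H$. Moreover,
\[
\frac{\tilde\theta(b+th)-2\tilde\theta(b)+\tilde\theta(b-th)}{t^2}\to\tilde\theta''(b)h^2
\]
in $C^r(Q)$ as $t\to0$. Thus $\mathcal H$ is a closed algebra. It contains the constants and the coordinates, hence all polynomials. So $\mathcal H=C^r(Q)$.

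Finally, a $C^r$ function $g:Q\to J$ equals $P(L\circ g)$, and \eqref{eq:P} applies.
\end{proof}

\subsection{Proof of Theorem \ref{th:universal}}
\begin{proof}
\emph{Step 1: the circuits.} Let $\B'=[-2,2]^m$. Choose $\varrho>0$ so small that $f_0$ is a $C^2$ diffeomorphism from a neighborhood of $[p-2\varrho,p+2\varrho]$ in $I$ into $I$, and that
\[
p+\varrho\big(q_k+V_k(q)\big)\in J,\qquad q\in\B',\ 1\le k\le m.
\]
Put $\xi_k(q)=f_0(p+\varrho q_k)$ and $Q=\xi(\B')$. Lemma \ref{le:approx} gives circuits $C_1,\dots,C_m$ for which the field
\[
W^0_k(q)=\frac{C_k(\xi(q))-p}{\varrho}-q_k
\]
satisfies $\|W^0-V\|_{C^r(\B')}<\eta/2$. We may assume that each $C_k$ gives positive weight to a constant in its outermost convex combination.

\emph{Step 2: the network.} Take $m$ slow agents $x_k=p+\varrho q_k$, with signals $\xi_k=f_0(x_k)$. Add fast blocks in the following order.

The first block is the module of Lemma \ref{le:reference}, where $K$ contains all constants of the circuits $C_k$ and of the inverter. Each of these constants is supplied as a convex combination of the two signals with equilibrium values $c_\pm$. Then comes one block for each gate of the circuits $C_k$, in order of evaluation. A gate from $\F$ is a single agent, wired with $\mu=1$. Outside the inverting case, a gate $\nu$ is a copy of the inverter module, with the argument of the gate as its input.

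Slow agent $k$ obeys $\dot x_k=\hat C_k-x_k$, where $\hat C_k$ is the convex combination of signals that represents $C_k$. Multiply the weights of all links into fast agents by $1/\epsilon$. Then add weight $1$ to the link from every agent to every fast agent. Each slow agent receives a signal from the first block, so the graph is strongly connected. We have obtained an $\F$-network.

\emph{Step 3: the invariant graph.} In the time $t/\epsilon$ the network has the form \eqref{eq:cascade}, and the added links give the terms $E_l$. A single gate agent has $B_l=-1$, with $R_l$ independent of $z_l$. For a module, $B_l$ is its Jacobian.

For $\epsilon=0$ and $q\in\B'$, there is an equilibrium $z=h(q)$ at which the blocks evaluate the circuits. Its coordinates lie in $I$, its module blocks lie in the interiors of their working balls, and $F(q,h(q))=W^0(q)$.

In the term $R_l$ of each module, replace $z_l$ by its projection onto the working ball. Truncate all other arguments of $F,R_l,E_l$ outside a large interval. The system is unchanged near the graph of $h$ over $\B'$, and it now satisfies the hypotheses of Lemma \ref{le:cascade}. For small $\epsilon$, the graph of $\psi_\epsilon$ over $\B$ lies in the unchanged region and gives states in $I^n$. The network therefore realizes
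\[
W(q)=F\big(q,\psi_\epsilon(q)\big),
\]
which tends uniformly to $W^0$ as $\epsilon\to0$. In the inverting case no inverter module is used and all $B_l$ are Hurwitz, so the realization is attracting.

\emph{Step 4: the case $r=1$.} The system is now $C^2$ near the graph of $h$. Along that graph, its Jacobian in $z$ at $\epsilon=0$ is block triangular, with diagonal blocks $B_l+D_{z_l}R_l$. These are hyperbolic by \eqref{eq:resolvent} and the Lipschitz bound on $R_l$.

We apply Fenichel's theorem \cite[Thm.~9.1]{fenichel} in the following form. Let a $C^2$ slow--fast system have, for $\epsilon=0$, a graph of equilibria over a neighborhood of a compact cube, along which the fast Jacobian is hyperbolic. Then for small $\epsilon$ it has a locally invariant $C^1$ graph over a neighborhood of the cube, and this graph tends to the original one in $C^1$.

Take this graph as $\psi_\epsilon$. Then $W\to W^0$ in $C^1(\B)$. The attraction estimate in Lemma \ref{le:cascade} uses only local invariance and a Lipschitz bound uniform in $\epsilon$. In the inverting case it therefore holds for this graph too.
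\end{proof}

\begin{remark}
Realizing vector fields on invariant manifolds is the method of Pol\'a\v{c}ik \cite{polacik}, and slow nodes served by fast nodes appear in \cite{vakulenko}. What is specific here is that gain, constants and subtraction are not available to averaging agents. For a nonexceptional family, Lemmas \ref{le:gain} and \ref{le:reference} and the inverter derive all three from the absence of a concave weight.
\end{remark}

\section{Proofs of Corollaries \ref{co:unique} and \ref{co:single}}
\subsection{Proof of Corollary \ref{co:unique}}
\begin{proof}
If $\F$ were not tame, the necessity part of the proof of Theorem \ref{th:criterion} would give a network with two equilibria. So $\F$ is tame, and (d) holds.
\end{proof}

\subsection{Proof of Corollary \ref{co:single}}
\begin{proof}
If no pair satisfies \eqref{eq:pair}, the core is empty and Theorem \ref{th:core} applies. If $u,v$ satisfy \eqref{eq:pair}, they lie in $I$. Any concave weight would give $d(f(u),f(v))>d(u,v)$, contrary to Lemma \ref{le:convex}. So $\F$ is not tame. Theorem \ref{th:criterion} gives a nonconstant periodic solution, and Theorem \ref{th:universal} gives the last statement.
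\end{proof}

\end{document}
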